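# Adding covariates to bounds: When is averaging sharp?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Balke–Pearl bounds on the causal risk difference can be computed within strata of covariates and then averaged. Jonzon, Gabriel, Sjölander and Sachs proved that the result is sharp in one causal graph with one binary covariate, and asked for general graphical conditions. We give a necessary and sufficient graphical criterion for their instrumental variable setting, with any latent structure and a covariate that may be continuous or vector-valued. For any number of covariates the criterion remains necessary in every graph, and it is sufficient in a large class of graphs. A stronger criterion characterizes, in every graph, when averaging is sharp and stays sharp as further measured confounders are added. For graphs between the two criteria, deciding sharpness includes deciding whether two nested latent structures are observationally equivalent.

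## 1 Introduction

An instrumental variable (IV) does not by itself identify the average effect of an exposure, but it restricts the effect to an interval. For binary variables, Balke and Pearl (1997) found the narrowest such interval. If covariates are also measured, and their place in a directed acyclic graph (DAG) is known, the graph may restrict the effect further.

One way to use this information is to solve a new optimization problem for each graph. Sachs et al. (2023) described a class of discrete problems for which this is a linear program. Bellot (2026) characterized when a linear program suffices, for discrete variables and at most two latent variables per confounded component. These results concern the form of the optimization problem. Our question is whether it can be solved one stratum at a time.

Averaging stratum-specific IV bounds was studied by Cai et al. (2007). Levis et al. (2023) proved that the averaged Balke–Pearl bounds are sharp when nothing is assumed beyond the conditional IV assumptions. Jonzon et al. (2025) pointed out that a DAG usually assumes more, so that a single causal model may be unable to reach the bounds of all strata together. They called the required property uniform sharpness. Their Proposition 4 establishes it for one DAG with a binary covariate. They also gave DAGs in which it fails, and left general graphical conditions as an open problem.

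In this article we supply such conditions. Roughly, averaging is sharp when the exposure and the outcome are confounded and every covariate in their joint Markov blanket is available to both. Theorem 1 makes this precise, Corollary 1 settles the case of one covariate, and Corollary 2 settles a large class of graphs with many covariates. The main work is the proof of necessity, which has to exclude every latent mechanism compatible with the data.

## 2 Preliminaries and Notation

Let $G$ be a finite DAG whose observed variables are a binary instrument $Z$, a binary exposure $X$, a binary outcome $Y$, and a set $\boldsymbol S$ of covariates. Throughout, $Y$ is the only descendant of $X$. Each covariate takes values in a Borel subset of a Euclidean space with at least two points, which we label $0$ and $1$. The remaining variables are latent. They are unrestricted and, as is standard (Evans, 2016), have no parents.

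We write $V\leftrightarrow W$, and call $V$ and $W$ *confounded*, if they have a common latent parent. They are *adjacent* if they are confounded or one is a parent of the other.

A *model* is a nonparametric structural equation model on $G$, with one equation
$$V=g_V\{\text{observed parents of }V,\ \lambda(V)\}$$
for each observed variable. Here $\lambda(V)$ consists of the latent parents and the error of $V$. We call latent variables and errors *sources*. They are mutually independent. An equation may ignore some of its arguments, and a source may carry several independent components.

Let $\mathcal O$ be the set of observed laws that are generated by models and satisfy $0<P(Z=1\mid\boldsymbol S)<1$ almost surely. We consider only models with such laws. The estimands are
$$\theta=\mathbb E[Y(1)-Y(0)],\qquad \theta_s=\mathbb E[Y(1)-Y(0)\mid \boldsymbol S=s].$$
If $L_s$ is a function of the law of $(Z,X,Y)$ given $\boldsymbol S=s$, its covariate average is $\bar L=\int L_s\,dP_{\boldsymbol S}(s)$. We treat lower bounds, since relabeling $Y$ gives the results for upper bounds. The symbol $\oplus$ denotes addition modulo 2.

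## 3 Definitions

The first four notions are those of Jonzon et al. (2025).

**Definition 1.** The family $\{L_s\}$ is **pointwise valid** if $L_s\le\theta_s$ for almost every $s$ in every model. For such a family:

- $\bar L$ is **sharp** if, for each law in $\mathcal O$ and each $\varepsilon>0$, some model with that law has $\theta<\bar L+\varepsilon$.
- $\{L_s\}$ is **uniformly sharp** if the model can always be chosen with $\theta_s<L_s+\varepsilon$ for almost every $s$.
- For finite-valued covariates, $\{L_s\}$ is **pointwise sharp** if, for each $s$, each possible conditional law given $\boldsymbol S=s$, and each $\varepsilon>0$, some model with that conditional law has $\theta_s<L_s+\varepsilon$.

Uniform sharpness implies sharpness by integration. We say that a model *attains* the bounds if $\theta_s=L_s$ for almost every $s$.

A list of measured confounders is seldom final, so it is useful to know whether sharpness survives when the list grows.

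**Definition 2.** An **extension** of $G$ adds zero or more binary covariates. Each has no parents and points to $X$, to $Y$, and to any chosen subset of $\boldsymbol S$. The averaged bound is **stably sharp** under $G$ if it is sharp in every extension, with the average taken over all covariates of that extension.

We now turn to the graph. Let $\boldsymbol D$ be the set of variables in $\boldsymbol S\cup\{Z\}$ that are joined to $X$ or $Y$ by a path of $\leftrightarrow$ edges. Let $\boldsymbol M$ be the set of covariates that lie in $\boldsymbol D$ or are parents of a member of $\boldsymbol D\cup\{X,Y\}$. These are the covariates in the Markov blanket of the pair $(X,Y)$.

**Definition 3.** A **block** is a singleton $\{V\}$ with $V\in\boldsymbol M$, or a nonempty subset of $\boldsymbol D$ whose members have a common latent parent. For a block $F$, let
$$\mathcal T(F)=\{T\in\{X,Y\}:\text{some member of }F\text{ is not a parent of }T\}.$$
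The block is **shared** if $\mathcal T(F)$ is empty, or if one latent variable points to every member of $F\cup\mathcal T(F)$.

**Definition 4.** $G$ meets the **weak criterion** if $X\leftrightarrow Y$ and every singleton block is shared. It meets the **strong criterion** if $X\leftrightarrow Y$ and every block is shared.

Nonempty subsets of a shared block are shared. It is therefore enough to inspect the singletons and one block per latent variable, which takes polynomial time.

## 4 General Results

We need two facts that are not specific to instruments. The first is the familiar observation that perfect correlation requires a common source (see, for example, Fritz, 2012).

**Proposition 1.** *Suppose a bounded random variable $W$ is almost surely a function of a set $\lambda_1$ of sources, and also of a set $\lambda_2$. Then it is almost surely a function of $\lambda_1\cap\lambda_2$. In particular, this intersection is nonempty unless $W$ is constant.*

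*Proof.* We have $W=\mathbb E[W\mid\lambda_2]=\mathbb E[W\mid\lambda_1\cap\lambda_2]$, because $\lambda_2\setminus\lambda_1$ is independent of $\lambda_1$. ∎

The second uses the finite-support argument of Rosset et al. (2018).

**Proposition 2.** *If $\{L_s\}$ is pointwise valid and $\bar L$ is sharp, then every finitely supported law in $\mathcal O$ is generated by a model that attains the bounds.*

*Proof.* In any model with the given law, we can change the covariate equations so that they return only values in the finite supports. This alters the variables only on a null set. We may thus assume finite state spaces.

The joint law of the observed variables and $(Y(0),Y(1))$ is then a vector of some fixed dimension $N$. It is the mean, over any one source, of the laws obtained by freezing that source. By Carathéodory's theorem, the source can be replaced by one with at most $N+1$ values. Do this for each source in turn.

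There are now finitely many choices of equations, and the source probabilities range over a compact set. Hence the set of possible pairs (observed law, $\theta$) is compact. Sharpness therefore gives a model with $\theta=\bar L$. Since $\theta_s\ge L_s$, equality holds in every stratum of positive probability. ∎

## 5 IV setting

### 5.1 Preliminaries and Notation

The following assumptions hold for the rest of the article.

**Setting Assumptions**

1. $G$ contains $Z\to X\to Y$ and does not contain $Z\to Y$.
2. $Z$ is neither a member of $\boldsymbol D$ nor a parent of a member of $\boldsymbol D$.

Jonzon et al. (2025) assume the exclusion restriction and $Z\perp\!\!\!\perp\{X(z),Y(z)\}\mid\boldsymbol S$. Our setting includes every DAG with $Z\to X\to Y$ whose models all satisfy those assumptions. Indeed, exclusion rules out $Z\to Y$. If our second assumption failed, parity equations along the offending path would make $X(z)$ or $Y(z)$ equal to $Z$ plus a sum of covariates, modulo 2. If a covariate descended from $X$, we could let $X$ be $Z$ plus a fair error and copy it to that covariate, with the same result for $X(0)$.

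Let $R_X(z)$ be the output of the equation for $X$ with $Z$ set to $z$ and the covariates at their actual values. Let $R_Y(x)=Y(x)$ and $R=(R_X,R_Y)$. Then $X=R_X(Z)$ and $Y=R_Y(X)$.

We use the result of Balke and Pearl (1997) in the following form. Suppose that the table $p_{yx.z}=P(Y=y,X=x\mid Z=z)$ satisfies
$$p_{yx.z}=q\{R_X(z)=x,\ R_Y(x)=y\}\quad\text{for all }x,y,z\tag{1}$$
for some law $q$ on the 16 values of $R$. Write $e_z=p_{01.z}+p_{10.z}$ and $z'=1-z$. Then the minimum of $\mathbb E_q[R_Y(1)-R_Y(0)]$ subject to (1) is
$$\max_{z\in\{0,1\}}\max\left\{\begin{array}{l}
p_{11.z}+p_{00.z'}-1,\\
-e_z,\\
p_{11.z}-e_z-p_{11.z'}-p_{10.z'},\\
p_{00.z}-e_z-p_{00.z'}-p_{01.z'}
\end{array}\right\}.\tag{2}$$
From now on, $L_s$ is (2) evaluated at the table given $\boldsymbol S=s$.

### 5.2 Results

Let $\Lambda$ be the set of all sources of the variables in $\boldsymbol D\cup\{X,Y\}$.

**Proposition 3.** *In every model, $R\perp\!\!\!\perp(Z,\boldsymbol S)\mid\boldsymbol M$. Hence $\{L_s\}$ is pointwise valid, and the table in stratum $s$ depends on $s$ only through the value of $\boldsymbol M$.*

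*Proof.* Consider the DAG formed by $Z$, $\boldsymbol S$ and all sources. The children of $\Lambda$ lie in $\boldsymbol D$, and the parents of $\boldsymbol D$ lie in $\Lambda\cup\boldsymbol M$. Thus $\boldsymbol M$ d-separates $\Lambda$ from all other vertices. Since $R$ is a function of $(\Lambda,\boldsymbol M)$, the independence follows. The law of $R$ given $\boldsymbol M$ then satisfies (1) in each stratum. ∎

Our main result is the following.

**Theorem 1.** *For any number of covariates, any state spaces for them, and any latent structure:*

*(a) If $G$ meets the strong criterion, every law in $\mathcal O$ is generated by a model that attains the bounds. In particular, $\{L_s\}$ is uniformly sharp and $\bar L$ is sharp.*

*(b) If $\bar L$ is sharp, then $G$ meets the weak criterion.*

*(c) $\bar L$ is stably sharp if and only if $G$ meets the strong criterion.*

We prove (a) here, and (b) and (c) in the Supplementary Materials. Say that $T\in\{X,Y\}$ *can compute* a variable if that variable is a function of $\lambda(T)$ and the covariate parents of $T$. Letting one equation recompute another variable from common inputs is a device of Henson et al. (2014) and Evans (2016). We combine it with the stratum-by-stratum construction behind Theorem 1 of Levis et al. (2023).

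**Lemma 1.** *Let $X\leftrightarrow Y$ and $P\in\mathcal O$. Suppose that the law of $(Z,\boldsymbol S)$ under $P$ is generated by a model in which both $X$ and $Y$ can compute $\boldsymbol M$. Then $P$ is generated by a model that attains the bounds.*

*Proof.* For each value $m$ of $\boldsymbol M$, let $q_m$ minimize the risk difference subject to (1) for the table given $\boldsymbol M=m$. The linear program has a fixed constraint matrix and finitely many bases. Taking the first optimal basic feasible solution makes $q_m$ measurable in $m$.

Choose a measurable map $\rho$ such that $\rho(m,\eta)$ has law $q_m$ when $\eta$ is uniform on $[0,1]$. Add an independent such $\eta$ to a common latent parent of $X$ and $Y$. Both equations can evaluate $(R_X,R_Y)=\rho(\boldsymbol M,\eta)$, so we may replace them by $X=R_X(Z)$ and $Y=R_Y(X)$.

The law of $(Z,\boldsymbol S)$ is unchanged, and $R$ has law $q_{\boldsymbol M}$ given $(Z,\boldsymbol S)$. By Proposition 3 the observed law is $P$, and by construction $\theta_s=L_s$. ∎

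*Proof of Theorem 1(a).* Start from any model with the given law. For each source $\xi$ of a member of $\boldsymbol D$, let $F_\xi=\{V\in\boldsymbol D:\xi\in\lambda(V)\}$. This is a block, and $\xi$ enters the equation of no other member of $\boldsymbol S\cup\{Z\}$.

If $\mathcal T(F_\xi)$ is empty, leave $\xi$ where it is. Otherwise make it a component of a latent variable that points to all of $F_\xi\cup\mathcal T(F_\xi)$. The sources remain independent and each covariate keeps its inputs, so the law of $(Z,\boldsymbol S)$ is unchanged. The old equations for $X$ and $Y$ are discarded.

Fix $T\in\{X,Y\}$. We show by induction along a topological order that $T$ can compute each $V\in\boldsymbol M$. This is immediate if $V\to T$. Otherwise $V\leftrightarrow T$, because $\{V\}$ is shared, and so $V\in\boldsymbol D$. The observed parents of $V$ then lie in $\boldsymbol M$, and $T$ can compute them by induction. Every original source $\xi$ of $V$ has $T\in\mathcal T(F_\xi)$, so it is now carried by a parent of $T$. Hence $T$ can evaluate the equation of $V$. Lemma 1 completes the proof. ∎

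This proof does not use the form of (2). It applies unchanged to finite-valued $Z$, $X$ and $Y$ and to any estimand $\mathbb E[f(R)]$, with $L_s$ the minimum of $\mathbb E_q[f(R)]$ subject to (1).

With one covariate every block is a singleton, so the two criteria coincide. This answers the question of Jonzon et al. (2025) in their IV setting.

**Corollary 1.** *Suppose there is one covariate $S$, possibly continuous or vector-valued. Then $\bar L$ is sharp if and only if $X\leftrightarrow Y$ and at least one of the following holds:*

1. *$S$ is adjacent to neither $X$ nor $Y$.*
2. *$S$ is a parent of both $X$ and $Y$.*
3. *$S$ is a parent of one of them and is confounded with the other.*
4. *One latent variable points to $S$, $X$ and $Y$.*

*Proof.* In case 1 we have $\boldsymbol M=\emptyset$. Otherwise $\boldsymbol M=\{S\}$, and cases 2–4 list the ways in which $\{S\}$ can be shared. Apply Theorem 1(a) and (b). ∎

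**Corollary 2.** *Suppose that every covariate that is confounded with some $T\in\{X,Y\}$, without being a parent of $T$, has only one latent parent. Then sharpness, uniform sharpness and stable sharpness are each equivalent to the weak criterion.*

*Proof.* By Theorem 1 it suffices to deduce the strong criterion from the weak one. Let $F$ be a block with common latent parent $U$. If $V\in F$ is not a parent of $T$, the weak criterion gives $V\leftrightarrow T$. Then $U$ is the only latent parent of $V$, so $U\to T$. Thus $U$ points to all of $F\cup\mathcal T(F)$. ∎

Corollary 2 covers all graphs in which no covariate has two latent parents. It also covers arbitrary latent structures, provided that a direct effect of a covariate on $X$ or $Y$ is never excluded when the two are confounded.

Failures of sharpness are not artifacts of zero cells. For finite state spaces, $\bar L$ is continuous on $\mathcal O$. By the compactness in the proof of Proposition 2, the laws at which it cannot be attained form a relatively open set. Strictly positive laws are dense in $\mathcal O$, since each equation can be replaced by a uniform draw with small probability. Hence any failure also occurs at strictly positive laws.

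Pointwise sharpness requires much less of the graph.

**Proposition 4.** *For finite-valued covariates, $\{L_s\}$ is pointwise sharp if and only if $X$ and $Y$ are joined by a path of $\leftrightarrow$ edges.*

Theorem 1 does not decide ordinary sharpness for graphs that meet only the weak criterion. The next result explains the obstacle.

**Proposition 5.** *Let $\Gamma$ be a DAG with parentless latent variables and binary observed variables $W_1,\dots,W_n$, $n\ge2$. Let $\Gamma'$ be obtained by adding further such latent variables. One can construct, in linear time, a graph $G$ that meets the weak criterion and in which $\bar L$ is sharp if and only if $\Gamma$ and $\Gamma'$ generate the same set of observed laws.*

Both propositions are proved in the Supplementary Materials. Observational equivalence is a difficult problem in its own right. Ansanelli et al. (2025) obtain only a partial classification for four observed variables.

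### 5.3 Examples

#### 5.3.1 Previously studied settings

Corollary 1 explains the simulations of Jonzon et al. (2025). Their settings (a) and (b) fall under case 1. Their setting (e), the subject of their Proposition 4, falls under cases 2 and 4. In settings (c) and (d), $S$ points to $X$ and is not adjacent to $Y$, so averaging is not sharp. Setting (f) lacks the edge $Z\to X$ and is outside our assumptions.

Sharpness in setting (e) survives the deletion of either or both of $S\to X$ and $S\to Y$. It is lost if we add a second covariate whose only edge points to $S$, because that covariate lies in $\boldsymbol M$ and is not shared.

#### 5.3.2 A predictor of the outcome alone

Consider $Z\to X\to Y\leftarrow S$ with $X\leftrightarrow Y$ and no other edges. Here $S$ is neither an instrument nor a confounder, yet averaging over it is not sharp. Let $Z$, $S$ and a latent $h$ be independent fair bits, and put
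$$X=Z\oplus h,\qquad Y=X\oplus S(X\oplus h)=X\oplus SZ.$$
The Balke–Pearl intervals are $[0,1]$ for $S=0$ and $\{0\}$ for $S=1$. Their average is $[0,1/2]$.

In any model with this law, the stratum $S=1$ forces $R_X(0)\ne R_X(1)$. The graph makes $R_X$ independent of $S$, so the same holds when $S=0$. There $Y=X$, which forces $Y(x)=x$ for both $x$. Thus $\theta=1/2$ is point identified. Vytlacil and Yildiz (2007) and Han and Yang (2022) exploit covariates of this kind under monotone selection into exposure. The example needs no monotonicity.

## 6 Conclusions

We have characterized the IV graphs in which covariate averaging is sharp when there is one covariate, and for many covariates under the condition of Corollary 2. Stable sharpness, and pointwise sharpness for finite-valued covariates, are characterized with no restriction on the latent structure. The criteria do not depend on the number of covariate levels.

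In practice, the strong criterion shows that no graph-specific optimization is needed and that averaging over $\boldsymbol M$ is enough. Failure of the weak criterion shows that narrower bounds exist for some observed laws. We have not characterized ordinary sharpness between the two criteria. By Proposition 5, doing so would also characterize observational equivalence for nested latent structures.

## Supplementary Materials

### A. Test models

Identities between random variables are understood to hold almost surely. Define
$$\Delta=R_Y(1)-R_Y(0)+\mathbb 1\{R_Y(R_X(0))\ne R_X(0)\}.$$
Checking the four values of $R_Y$ shows that $\Delta\in\{0,1\}$. By Proposition 3, its mean in stratum $s$ is $\theta_s+e_0$.

**Lemma 2.** *The following hold within any stratum of positive probability in which $\theta_s=L_s$.*

*(A) If $Y=X$ and $X$ is independent of $Z$, then $R_X(0)=R_X(1)=R_Y(0)=R_Y(1)=X$.*

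*(B) If $X\oplus Y\oplus Z$ equals a constant $c$, then $R_X(0)\ne R_X(1)$ and $\Delta=c$.*

*(C) If $X$, $Z$ and $X\oplus Y\oplus Z$ are independent, $X$ is fair, and $P(X\oplus Y\oplus Z=1)\le1/2$, then $\Delta=0$.*

*Proof.* Within the stratum, $R$ is independent of $Z$ and both values of $Z$ occur. Any identity satisfied by $(Z,X,Y)$ is therefore satisfied by $(z,R_X(z),R_Y(R_X(z)))$ for both $z$.

(A) Here $e_0=0$ and all terms of (2) vanish, so $\Delta=0$. Since $R_Y(R_X(z))=R_X(z)$ for both $z$, it follows that $R_Y$ is constant and that $R_X$ equals the same constant.

(B) We have $R_Y(R_X(z))=R_X(z)\oplus z\oplus c$ for both $z$. This rules out $R_X(0)=R_X(1)$. It follows that $R_Y$ is constant with value $R_X(0)\oplus c$, so $\Delta=c$.

(C) Here $e_0\le1/2$, $e_1=1-e_0$, $p_{11.z}=p_{00.z}=(1-e_z)/2$, and $Y$ is fair given $Z$. The terms of (2) are $-1/2$, $-e_z$ and $-3e_z/2$. Hence $L_s=-e_0$, and $\Delta$ has mean zero. ∎

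A *test model* is a model with the following properties. All covariates take values in $\{0,1\}$, and $Z$ is a fair bit generated by its own error. Each covariate outside $\boldsymbol D$ is either $0$ or a fair bit generated by its own error. In a test model $Z$ is independent of $\boldsymbol S$, so the observed law lies in $\mathcal O$. When we specify a test model, covariates that are not mentioned equal $0$.

**Lemma 3.** *Suppose $\bar L$ is sharp. For each test model there is a model with the same observed law that attains the bounds, and in which the following variables have the same equations as in the test model: $Z$, the covariates outside $\boldsymbol D$, and the covariates that are identically $0$.*

*Proof.* Take an attaining model from Proposition 2. We use the factorization of Tian and Pearl (2002). For a configuration $(z,s)$ of positive probability, write
$$\{Z=z,\boldsymbol S=s\}=A_s\cap B_{z,s}.\tag{3}$$
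Here $A_s$ is the event that each equation in $\boldsymbol D$, evaluated at the parent values in $s$, returns its value in $s$. The event $B_{z,s}$ is defined in the same way for $Z$ and the other covariates. The event $A_s$ is determined by $\Lambda$, while $B_{z,s}$ is independent of $\Lambda$.

The same decomposition applies to each initial segment of a topological order of $\boldsymbol S\cup\{Z\}$. Taking successive ratios shows that $P(B_{z,s})$ is the product, over the variables outside $\boldsymbol D$ in that order, of their observed conditional probabilities given their predecessors. It is thus the same in both models.

Replace the equations and sources of those variables by the ones of the test model. This preserves the probability of each such configuration, and the conditional law of $\Lambda$ given it. These configurations have total probability one, so the observed law and all $\theta_s$ are preserved. Finally, replacing the equation of an almost surely zero covariate by $0$ changes nothing outside a null set. ∎

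Below, "the attaining model" means a model supplied by Lemma 3.

### B. Proof of Theorem 1(b)

Assume that $\bar L$ is sharp.

**Step 1: $X\leftrightarrow Y$.** Use the test model in which $X$ is a fair bit generated by its own error and $Y=X$. In the attaining model, Lemma 2(A) gives $X=R_X(0)=R_Y(0)$. This fair bit is a function of $\lambda(X)$ and also of $\lambda(Y)$. Proposition 1 gives $X\leftrightarrow Y$.

From now on, $h$ denotes an independent fair bit carried by a common latent parent of $X$ and $Y$.

**Step 2: if a covariate $V$ is adjacent to $X$, then $\{V\}$ is shared.** Use a test model in which $V$ is fair and $X=Y=V$. The bit reaches $X$ through the directed edge or through a common latent parent.

In the attaining model, $V$ is a function of $\lambda(V)$. For $V\in\boldsymbol D$ this holds because its observed parents are constant, and otherwise it holds by Lemma 3. Lemma 2(A) gives $V=R_X(0)=R_Y(0)$. If $T\in\mathcal T(\{V\})$, all covariate parents of $T$ are constant, so $V$ is also a function of $\lambda(T)$. By Proposition 1, $\{V\}$ is shared.

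**Step 3: a covariate $V$ adjacent to $Y$ is adjacent to $X$.** Use a test model in which $V$ is fair, $X=Z\oplus h$, and $Y=X\oplus V(X\oplus h)=X\oplus VZ$. In the attaining model, Lemma 2(A) applies when $V=0$ and Lemma 2(B) applies when $V=1$. Hence
$$V=R_X(0)\oplus R_X(1).$$
If $V$ is not a parent of $X$, it is therefore a function of $\lambda(X)$. As in Step 2, it is also a function of $\lambda(V)$. Thus $V\leftrightarrow X$.

**Step 4: every $V\in\boldsymbol M$ is adjacent to $X$ or $Y$.** Suppose that $V$ is adjacent to neither. By the definition of $\boldsymbol M$, there is a path
$$T\leftrightarrow D_1\leftrightarrow\cdots\leftrightarrow D_k\leftrightarrow V
\qquad\text{or}\qquad
T\leftrightarrow D_1\leftrightarrow\cdots\leftrightarrow D_k\leftarrow V,$$
with $T\in\{X,Y\}$, $k\ge1$ and all $D_i\in\boldsymbol D$. Take a shortest one. Then none of $D_2,\dots,D_k,V$ is confounded with $X$ or $Y$.

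Place independent fair bits $b_1,\dots,b_k$ on latent variables for the first $k$ edges. Let $V=b_{k+1}$ be another independent fair bit, available to $D_k$ through the last edge. Put
$$D_1=(1-b_1)b_2,\qquad D_i=b_i\oplus b_{i+1}\quad(2\le i\le k).$$
If $T=X$, put $X=Z\oplus h\oplus b_1$ and $Y=h$. If $T=Y$, put $X=Z\oplus h$ and $Y=h\oplus b_1$. In both cases $X\oplus Y\oplus Z=b_1$, and $X$ is fair and independent of $(Z,b_1,\dots,b_{k+1})$.

Write $\boldsymbol W=(D_2,\dots,D_k)$, $C=D_2\oplus\cdots\oplus D_k\oplus V$ and $\kappa=2^{-(k-1)}$. When $k=1$, $\boldsymbol W$ is empty and $C=V$. In the test model $C=b_2$, and $b_1$, $C$, $\boldsymbol W$ are independent and uniform. For each $w$ there are therefore two strata with $D_1=0$ and $\boldsymbol W=w$:

- The stratum with $C=0$ has probability $\kappa/2$, and $b_1$ is fair in it.
- The stratum with $C=1$ has probability $\kappa/4$, and $b_1=1$ in it.

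Now pass to the attaining model. By Lemma 2(B) and (C),
$$\Delta=C\quad\text{on }\{D_1=0\}.\tag{4}$$

To contradict (4), we hold $D_1$ fixed, as in the separation arguments of Evans (2012). Let $(\boldsymbol W^*,C^*)$ be the value of $(\boldsymbol W,C)$ when the equation of $D_1$ is replaced by $0$. It equals $(\boldsymbol W,C)$ on $\{D_1=0\}$. By Lemma 3, it depends only on the sources of $D_2,\dots,D_k,V$. It is thus independent of $\lambda(X)\cup\lambda(Y)$.

Let $\Delta_w$ be $\Delta$ computed from $g_X$ and $g_Y$ with $\boldsymbol W=w$ and all other covariate arguments $0$. It is a function of $\lambda(X)\cup\lambda(Y)$. Since $V$ is not an argument of $g_X$ or $g_Y$, we have $\Delta=\Delta_w$ on $\{D_1=0,\boldsymbol W=w\}$. With $t=P(\Delta_w=1)$, equation (4) yields
$$\frac\kappa2\le(1-t)\,P(\boldsymbol W^*=w,C^*=0),\qquad
\frac\kappa4\le t\,P(\boldsymbol W^*=w,C^*=1).$$
So $0<t<1$, and
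$$P(\boldsymbol W^*=w)\ge\frac{\kappa}{2(1-t)}+\frac{\kappa}{4t}>\frac{\kappa}{4t(1-t)}\ge\kappa.$$
Summing over the $1/\kappa$ values of $w$ gives $1>1$, a contradiction.

By Steps 4 and 3, every member of $\boldsymbol M$ is adjacent to $X$. Steps 1 and 2 now give the weak criterion. ∎

### C. Proof of Theorem 1(c)

An extension satisfies the setting assumptions and has the same set $\boldsymbol D$. Its only new blocks are the added covariates, which are parents of both $X$ and $Y$. The strong criterion is therefore inherited by extensions, and part (a) gives stable sharpness.

Conversely, assume stable sharpness. By part (b), $G$ meets the weak criterion. Let $F$ be a block with $|F|\ge2$, and let $\mathcal U_F$ be the set of latent variables that point to all of $F$. We must show that $F$ is shared.

**Forcing a common bit.** For each $V\in F$, extend $G$ by a covariate $K_V$ that points to $V$, $X$ and $Y$. We call the added covariates *switches*. Consider test models in which the switches are fair, a chosen $U\in\mathcal U_F$ carries an independent fair bit $a$, and
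$$V=K_V\,a\qquad(V\in F).$$
Let $I_V$ be the event that $K_V$ is the only switch equal to $1$. The equations of $X$ and $Y$ see all switches, so we may specify them separately on each $I_V$. Where they are not specified, let $X=Y=0$.

In the attaining model, let $\alpha_V$ be the output of $g_V$ when $K_V=1$ and all its other observed arguments are $0$. On $I_V$ we have $V=\alpha_V$. The switches are independent of $\Lambda$, so $P(\alpha_V=0)=1/2$.

When every $K_V$ equals $1$, induction along a topological order shows that all members of $F$ vanish exactly when all $\alpha_V$ vanish. The observed law gives this event probability $1/2$. The events $\{\alpha_V=0\}$ must therefore coincide. Thus all $\alpha_V$ equal one fair bit $\alpha$, which by Proposition 1 is a function of $\mathcal U_F$.

**Two constructions.** Fix $V\in F$.

(i) Suppose $V\to X$ or $U\to X$. In the test model, put $X=Y=a$ on $I_V$. In the attaining model, Lemma 2(A) gives $\alpha=R_X(0)=R_Y(0)$ on $I_V$. If $V$ is not a parent of $T\in\{X,Y\}$, then $R_T$ equals a fixed function of $\lambda(T)$ on $I_V$. Since $I_V$ is independent of $\Lambda$, the bit $\alpha$ is a function of $\lambda(T)$ for each such $T$.

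(ii) Suppose $V\to Y$ or $U\to Y$. In the test model, put $X=Z\oplus h$ and $Y=X\oplus a(X\oplus h)$ on $I_V$. As in Step 3, the attaining model has $\alpha=R_X(0)\oplus R_X(1)$ on $I_V$. If $V$ is not a parent of $X$, it follows that $\alpha$ is a function of $\lambda(X)$.

**Case 1: each member of $F$ is a parent of $X$ or of $Y$.** In a single test model, use (i) on $I_V$ when $V\to X$, and (ii) otherwise. A member that is not a parent of $Y$ is a parent of $X$, so (i) makes $\alpha$ a function of $\lambda(Y)$. A member that is not a parent of $X$ is a parent of $Y$, so (ii) makes $\alpha$ a function of $\lambda(X)$.

Thus $\alpha$ is a function of $\mathcal U_F$, and of $\lambda(T)$ for each $T\in\mathcal T(F)$. By Proposition 1, $F$ is shared.

**Case 2: some $V\in F$ is a parent of neither.** We first show that a member of $\mathcal U_F$ points to $X$ or $Y$. Since $\{V\}$ is shared, some latent variable points to $V$, $X$ and $Y$. Let it carry a further independent fair bit $b$. Add one more switch $K$, pointing to $V$, $X$ and $Y$.

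In the test model, keep $V=K_Va$ when $K=0$, and put $V=K_Vab$ when $K=1$. Put $X=Z\oplus h$ and $Y=h\oplus b$. The argument that produced $\alpha$ still applies, with $K$ held at $0$. In the attaining model, let $\beta$ be the output of $g_V$ when $K_V=K=1$ and all its other observed arguments are $0$.

When all switches equal $1$, the members of $F$ all vanish exactly when $\alpha=\beta=0$. The observed law gives this probability $1/2$. Both statements use $|F|\ge2$. Hence $\beta\le\alpha$.

When $K_V$ and $K$ are the only switches equal to $1$, we have $V=\beta$, so $P(\beta=1)=1/4$. Under this switch setting, $X\oplus Y\oplus Z$ equals $1$ with probability $1$ given $V=1$, and with probability $1/3$ given $V=0$. Lemma 2(B) and (C) give $\beta=\Delta$ there. Since $V$ is a parent of neither $X$ nor $Y$, and the switches are independent of $\Lambda$, the bit $\beta$ is a function of $\lambda(X)\cup\lambda(Y)$.

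The bits $\alpha$ and $\beta$ are dependent, because $P(\alpha=0,\beta=1)=0\ne1/8$. Therefore $\mathcal U_F$ meets $\lambda(X)\cup\lambda(Y)$, as claimed.

Now return to the extension without $K$. If a member of $\mathcal U_F$ points to $Y$, choose it as $U$ and apply (ii) to $V$. By Proposition 1, some member of $\mathcal U_F$ points to $X$. In either case, then, we may choose $U\in\mathcal U_F$ with $U\to X$ and apply (i) to $V$. This makes $\alpha$ a function of each of $\mathcal U_F$, $\lambda(X)$ and $\lambda(Y)$. By Proposition 1, one latent variable points to all of $F\cup\{X,Y\}$, so $F$ is shared. ∎

### D. Proof of Proposition 4

Suppose there is a path $X\leftrightarrow D_1\leftrightarrow\cdots\leftrightarrow D_k\leftrightarrow Y$ with $k\ge0$. Fix $s$ and a conditional law, and let $q$ be a minimizer subject to (1) for its table. Place independent pairs of response functions $\rho_0,\dots,\rho_k$ on latent variables along the path. Let $\rho_0$ have law $q$ and let the others be uniform.

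Let $D_i$ take its value in $s$ exactly when $\rho_{i-1}=\rho_i$. Fix the other covariates at their values in $s$, and generate $Z$ independently with the required law. Let $X$ respond according to $\rho_0$ and $Y$ according to $\rho_k$. Given $\boldsymbol S=s$, all $\rho_i$ agree and have law $q$. The conditional law is thus reproduced, with $\theta_s=L_s$.

If there is no such path, $\Lambda$ splits into two disjoint sets of sources, one for the $\leftrightarrow$ component of $X$ and one for that of $Y$. The event $A_s$ in (3) factorizes accordingly. Hence $Z$, $R_X$ and $R_Y$ are independent given $\boldsymbol S=s$. For the conditional law in which $Y=X$ is fair and independent of $Z$, every model then has $\theta_s=1$, while $L_s=0$. ∎

### E. Proof of Proposition 5

Construct $G$ from $\Gamma'$ by adding:

- the path $Z\to X\to Y$ and a latent variable with children $X$ and $Y$;
- for each $j$, the edge $W_j\to X$ and a latent variable with children $W_j$ and $Y$;
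- an edge to $Y$ from each latent variable of $\Gamma$;
- a parentless covariate $J\in\{1,\dots,n\}$ that points to $X$ and $Y$.

Write $\boldsymbol W=(W_1,\dots,W_n)$. Then $\boldsymbol M$ consists of $\boldsymbol W$ and $J$, and the weak criterion holds. Under $G$, the variables $Z$, $J$ and $\boldsymbol W$ are independent, and the possible laws of $\boldsymbol W$ are those generated by $\Gamma'$.

Suppose that $\Gamma$ generates all these laws. Realize the law of $\boldsymbol W$ on $\Gamma$, and move the error of each $W_j$ into the latent variable with children $W_j$ and $Y$. Both $X$ and $Y$ can now compute $\boldsymbol M$, so Lemma 1 gives sharpness.

Conversely, suppose that $\bar L$ is sharp. Let $\boldsymbol W$ have any law generated by $\Gamma'$, let $Z$ and $J$ be uniform, and put $X=Y=W_J$. Proposition 2 gives a model with this observed law that attains the bounds. In it, Lemma 2(A) gives $W_J=R_Y(0)=g_Y\{0,J,\lambda(Y)\}$. Since $J$ is independent of $(\boldsymbol W,\lambda(Y))$, we have $W_j=g_Y\{0,j,\lambda(Y)\}$ for every $j$.

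Thus $\boldsymbol W$ is independent of the latent variables that belong to $\Gamma'$ but not to $\Gamma$. Freezing those variables at almost any value leaves the law of $\boldsymbol W$ unchanged. After absorbing the latent variable with children $W_j$ and $Y$ into the error of $W_j$, we have generated that law on $\Gamma$. ∎

Both outcomes occur. Take $n=2$, and let $\Gamma'$ add one latent parent of $W_1$ and $W_2$. If $\Gamma$ has no edges, the weak criterion holds but $\bar L$ is not sharp. If $\Gamma$ is $W_1\to W_2$, then $\bar L$ is sharp but the strong criterion fails.
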